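# The Power of Conservative Multiple Data Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to test a hypothesis is to split a sample of size $n$ many times. In each of $M$ splits, one portion selects a test, which is applied to the other $b$ observations. The resulting $p$-values are then combined by a rule that is valid under arbitrary dependence. Such methods appear to lose power twice, once by splitting and once by combining conservatively. In this paper, we ask how much of this loss is unavoidable. For testing that a normal mean vector is zero, essentially none of it is. If $b\min(b,\log M)\ge C(\alpha,\epsilon)n$, then every level $\alpha$ test can be matched to within $\epsilon$, at all alternatives simultaneously and in every dimension. The order of this condition is sharp when $b/n$ stays away from one. In regular one-parameter models with $\sqrt n\ll b\ll n$, we find the exact limiting power envelope, which depends on $b$ and $M$ only through $b\log M/n$. For normal moment inequalities with $b=o(n)$, we characterize the attainable limiting tests, and find that some loss persists however many splits are used.

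KEY WORDS: Data Splitting, Hypothesis Testing, Moment Inequalities, P-values, Power Envelope.

## 1 Introduction

Data splitting allows a test to be chosen after looking at part of the data, at the cost of applying it only to the remainder. Moran (1973) and Cox (1975) studied this tradeoff for a single split, and Fithian et al. (2014) showed that a single split is often inadmissible. Since the result also depends on an arbitrary partition, Meinshausen et al. (2009) proposed splitting repeatedly and combining the $p$-values.

Romano and DiCiccio (2019) develop this idea for general testing problems. Their most broadly applicable methods compare a quantile or the average of the $p$-values with a cutoff that is valid under any dependence; see also Rüger (1978), Rüschendorf (1982) and Vovk and Wang (2020). They report that these methods can be very conservative and can lose power as splits are added. They recover the optimal local power for a normal mean by a different route, which approximates the null distribution of the average $p$-value.

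Subsequent work has largely taken the split $p$-values as given. Guo and Shah (2025) calibrate their combination by subsampling, which gives asymptotic error control. Among methods with finite sample control, Dunn et al. (2023) analyze the split likelihood ratio averaged over many splits. In the high-dimensional normal model, its confidence set still has about $3/2$ times the classical squared radius. These results leave open whether the loss belongs to conservative multiple splitting itself or only to the particular $p$-values used.

The goal of this paper is to optimize over the $p$-values, the splits and the conservative rule together. Can the resulting test compete with a full data test? If so, how small can the testing portion be, and how many splits are needed? To our knowledge, this power envelope has not been studied. Roughly, full power is attainable exactly when $b\gg\sqrt n$ and $\log M\gg n/b$. This range includes testing portions so small that no single split has any local power.

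Our finite sample construction builds on three existing ideas. Koning and van Meer (2025) make an arbitrary test sequential by following its conditional rejection probability. Eldan et al. (2022), studying Boolean functions, observe that a player who controls a random fraction $\gamma$ of the coordinates can reproduce a conditioned process by magnifying its increments by $1/\gamma$, at an entropy cost of about $1/\gamma$. Paouris and Valettas (2018) use Ehrhard's inequality to bound the lower tail of a convex function of a normal vector. We use their argument to make our result uniform over alternatives and dimensions.

Section 2 gives three examples. Section 3 defines the class of tests and states the finite sample results. Section 4 gives the limiting power envelope, the necessity of the conditions on $b$ and $M$, and the results for moment inequalities. Section 5 concludes. Auxiliary results are in Section 6, and the remaining proofs are in Section 7.

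## 2 Some Motivating Examples

The unavoidable cost of splitting turns out to be different in each of the following problems.

**Example 2.1. (Multivariate Mean)** Let $X_1,\dots,X_n$ be i.i.d. $N(\mu,I_d)$, with $H_0:\mu=0$. Depending on the alternatives of interest, one might use the Chi-squared test, the largest absolute sample mean, or higher criticism. We would like to match any such test, even when $d$ is much larger than $n$.

**Example 2.2. (Moment Inequalities)** In the same model, let $H_0:\mu\le0$, where vector inequalities are componentwise. Each split must now give a $p$-value that is valid throughout the negative orthant, whatever the selection portion suggests about $\mu$.

**Example 2.3. (Uniform Endpoint)** Let the $X_i$ be i.i.d. $U(0,\theta)$, and test $\theta=1$ against $\theta<1$. The best full data test has power $\min(1,\alpha\theta^{-n})$. The same test applied to $b$ observations has power $\min(1,\alpha\theta^{-b})$.

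## 3 Finite Sample Power of Conservative Methods

Let $X_1,\dots,X_n$ be i.i.d. $P$, and consider testing $H_0:P\in\omega$ at level $\alpha\in(0,1/2]$. The *splits* $S_1,\dots,S_M$ are subsets of $\{1,\dots,n\}$ of size $b$, chosen independently of the data. Let $\mathcal F_m$ be generated by the splits and the selection portion $\{X_i:i\notin S_m\}$.

The $p$-values $\hat p_m\in[0,1]$ are functions of the data, the splits and auxiliary randomization independent of the data. As in Romano and DiCiccio (2019), each must be valid given its selection portion:
$$P\{\hat p_m\le u\mid\mathcal F_m\}\le u,\qquad 0\le u\le1,\quad P\in\omega.\tag{3.1}$$

Call $F:[0,1]^M\to[0,1]$ a *conservative rule* if $EF(U_1,\dots,U_M)\le\alpha$ whenever $P\{U_m\le u\}\le u$ for all $m$ and $u$. A *conservative multi-split test* rejects with probability $F(\hat p_1,\dots,\hat p_M)$, where $F$ is conservative and (3.1) holds. Every such test has level $\alpha$ in finite samples.

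The main example is the *quantile rule*, which rejects if at least $rM$ of the $p$-values are at most $r\alpha$. It is conservative by Markov's inequality. Taking $r=1/2$ gives the median rule, and $r=1/M$ gives the Bonferroni rule. Comparing the average $p$-value with $\alpha/2$ is also conservative. Rules that exploit the joint distribution of the $p$-values, such as those based on U-statistic theory, fall outside this class.

### 3.1 Matching an Arbitrary Full Data Test

Suppose $\omega=\{P_0\}$. For $i=1,\dots,n$, let $\gamma_i\in(0,1]$, and let $\rho_i(x_1,\dots,x_i)$ satisfy
$$\rho_i\ge-\gamma_i,\qquad\int\rho_i(x_1,\dots,x_{i-1},x)\,dP_0(x)=0.\tag{3.2}$$
One may think of $\rho_i$ as the return on a fair bet that risks at most a fraction $\gamma_i$ of current wealth. The following procedure turns such bets into split $p$-values.

**Procedure 3.1.**

- *Choose $M$ splits independently and uniformly. Carry out the next three steps independently for each split $S$.*
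- *Draw $I\subset\{1,\dots,n\}$ by including each $i$ independently with probability $\gamma_i$. If $|I|>b$, set $\hat p=1$ and go to the next split.*
- *Enlarge $I$ to a set $J$ of size $b$ by a fixed rule. Draw a permutation $\sigma$ uniformly among those with $\sigma(J)=S$, and compute*
$$g=\prod_{i\in I}\Big(1+\frac{\rho_i(X_{\sigma(1)},\dots,X_{\sigma(i)})}{\gamma_i}\Big).$$
- *Set $\hat p=\min(1,U/g)$, where $U$ is an independent $U(0,1)$ variable.*
- *Reject $H_0$ if at least $\sqrt M$ of the $p$-values are at most $\alpha/\sqrt M$.*

**Theorem 3.1.** *(i) Under (3.2), Procedure 3.1 is a conservative multi-split test.*

*(ii) For every $\epsilon\in(0,1)$ there is a constant $C=C(\alpha,\epsilon)$ with the following property. In Example 2.1, suppose*
$$b\min(b,\log M)\ge Cn.\tag{3.3}$$
*Then, for every dimension $d$ and every level $\alpha$ test $\psi^*$, there are $\rho_i$ and $\gamma_i$ satisfying (3.2) for which*
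$$P_\mu\{\text{Procedure 3.1 rejects}\}\ge E_\mu\psi^*-\epsilon\qquad\text{for all }\mu\in\mathbb R^d.$$

**Remark 3.1.** When half of the data is used for testing, the required number of splits depends only on $\alpha$ and $\epsilon$. At the other extreme, with enough splits the testing portion may be a constant multiple of $\sqrt n$. The construction starts from $\psi^*$, and our constant $C$ is large. The theorem therefore describes what the method can achieve, and is not proposed as a substitute for an available full data test.

### 3.2 A General Bound on Power

All of our upper bounds come from the following observation.

**Lemma 3.1.** *Consider a conservative multi-split test and let $P\in\omega$. Let $A$ be an event determined by the data and the splits, and suppose that, for some $q>0$,*
$$P(A\cap\{\hat p_m\le u\})\le qu\qquad\text{for all $m$ and }0\le u\le1.$$
*Then $P(A\cap\{\text{reject}\})\le\alpha q$. The assumption holds if, for each $m$, $A$ is contained in an event of $\mathcal F_m$ having probability at most $q$.*

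**Example 3.1. (Continuation of Example 2.3)** Take $A=\{\max_iX_i\le\theta\}$ and $q=\theta^{n-b}$. The alternative is the null distribution conditioned on $A$, so the power is at most $\alpha\theta^{n-b}/\theta^n=\alpha\theta^{-b}$. In this nonregular problem, no conservative multi-split test improves on a single split.

## 4 Limiting Power of Conservative Methods

We now let $b$ and $M$ depend on $n$. Write $\varphi$ for the standard normal density, $\bar\Phi=1-\Phi$ for its upper tail, and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

### 4.1 The Power Envelope

Let $\{P_\theta\}$ be a one-parameter family that is quadratic mean differentiable at $0$, with score $\ell$ and Fisher information one. Consider testing $\theta=0$ against $\theta=h/\sqrt n$, where $h>0$. The best limiting power of a full data test is $\bar\Phi(z_{1-\alpha}-h)$. Let $\pi_n(h)$ be the supremum of the power over all conservative multi-split tests with $M$ splits of size $b$.

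**Theorem 4.1.** *Suppose $b/\sqrt n\to\infty$, $b/n\to0$ and*
$$\frac{2b\log M}{n}\to\tau^2,\qquad0<\tau<\infty.$$
*Let $c_\tau$ be the unique solution of $\bar\Phi(c)=\alpha\bar\Phi(c-\tau)$. Then*
$$\pi_n(h)\to\Pi(h,\tau):=\bar\Phi(c_\tau-h)+\alpha e^{h\tau}\,\Phi(c_\tau-\tau-h).\tag{4.1}$$

As $\tau$ goes from $0$ to $\infty$, $\Pi(h,\tau)$ increases from $\alpha$ to $\bar\Phi(z_{1-\alpha}-h)$. For instance, if $\alpha=.05$ and the full data power is $.80$, the envelope is approximately $.47$, $.75$ and $.79$ at $\tau=1,2,3$. The proof approaches the envelope using uniformly chosen splits, jointly randomized $p$-values and the Bonferroni rule.

### 4.2 Conditions for Full Efficiency

**Theorem 4.2.** *Suppose $\limsup b/n<1$.*

*(i) $\pi_n(h)\to\bar\Phi(z_{1-\alpha}-h)$ if and only if*
$$b\min(b,\log M)/n\to\infty.\tag{4.2}$$

*(ii) If $b\min(b,\log(2M))/n\to0$, then $\pi_n(h)\to\alpha$.*

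Thus the order of (3.3) cannot be improved, even for the one-sided test of a single normal mean. If $b=o(\sqrt n)$, there is no local power even when all splits are used. If $M$ is a fixed positive power of $n$, full efficiency is attainable exactly when $b\gg n/\log n$.

In a one-sided problem with one parameter, there would seem to be nothing to select. Nevertheless, the selection portion is essential.

**Theorem 4.3.** *Suppose $b/n\to\gamma<3/4$. If each $\hat p_m$ depends on the data only through $\{X_i:i\in S_m\}$, then the limit superior of the power of a sequence of conservative multi-split tests is strictly less than $\bar\Phi(z_{1-\alpha}-h)$.*

### 4.3 Moment Inequalities

Return to Example 2.2 with $d$ fixed, and let $G\sim N(0,I_d)$. Call $\psi:\mathbb R^d\to[0,1]$ a *limit* of a sequence of tests if their power at $\mu=h/\sqrt n$ tends to $E\psi(G+h)$ for every $h\in\mathbb R^d$. By sufficiency and weak compactness, every sequence has a subsequence with a limit. A Borel set $D$ is a *lower set* if $z\in D$ and $z'\le z$ imply $z'\in D$.

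**Theorem 4.4.** *Consider $H_0:\mu\le0$, and suppose $b/n\to0$.*

*(i) For any $M$, every limit $\psi$ of conservative multi-split tests satisfies*
$$E[\psi(G)1\{G\in D\}]\le\alpha P\{G\in D\}\qquad\text{for every lower set }D.\tag{4.3}$$

*(ii) Under (4.2), every $\psi$ satisfying (4.3) is such a limit.*

*(iii) For $d=2$, there is a level $\alpha$ test whose average power at $h=(2,-1)$ and $h=(-1,2)$ strictly exceeds that of every $\psi$ satisfying (4.3).*

In other words, the attainable tests are those that retain their level at $\mu=0$ conditionally on every lower set.

**Remark 4.1.** By Harris's inequality, an increasing and a decreasing function of independent variables have nonpositive covariance. Hence every componentwise increasing level $\alpha$ test satisfies (4.3). So does the conditional Chi-squared test studied by Cox and Shi (2023), which compares $\sum_j(G_j^+)^2$ with the Chi-squared quantile whose degrees of freedom equal the number of positive $G_j$. To see this, condition on all signs and on the negative components, and apply Harris's inequality to the remaining components.

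## 5 Conclusion and Further Questions

For the regular simple null hypotheses considered here, neither splitting nor conservative combination forces an asymptotic loss of power. What matters is the size of $b\min(b,\log M)$ relative to $n$, and whether the selection portion is used to direct the test. A loss does remain for moment inequalities with small splits, and in the uniform model additional splits are of no help. Several questions remain:

- What is the best constant in (3.3) for half samples, and are there simple $p$-values that come close to it?
- What is the envelope when $b$ is of exact order $\sqrt n$?
- What replaces (4.3) for other composite null hypotheses, or when $b/n$ has a positive limit?

## 6 Appendix A: Auxiliary Results

### 6.1 A Bounded Correction That Works Under Every Alternative

In this subsection, $E_\mu$ refers to one observation from $N(\mu,I_d)$, and $\|\cdot\|$ is the norm of $L^2(P_0)$. We use the inequality of Ehrhard (1983): for nonempty convex sets $A,B$ and $0<t<1$,
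$$\Phi^{-1}P_0(tA+(1-t)B)\ge t\,\Phi^{-1}P_0(A)+(1-t)\,\Phi^{-1}P_0(B).$$

**Lemma 6.1.** *For every bounded measurable $\zeta\ge0$, there is a measurable $k$ such that $|k|\le6\|\zeta\|$, $E_0k=0$, and $E_\mu(\zeta+k)\ge E_0\zeta$ for all $\mu$.*

**Proof of Lemma 6.1.** The set $\mathcal K$ of functions with the first two properties is convex and weak-* compact, and each $\mu$ imposes a closed constraint. It therefore suffices to satisfy finitely many constraints. If this were impossible, separation in Euclidean space would give a finite mixture $L$ of likelihood ratios $e^{\mu\cdot x-|\mu|^2/2}$ such that
$$E_0[kL]<E_0[\zeta(1-L)]\qquad\text{for all }k\in\mathcal K.\tag{6.1}$$
Taking $k=0$ shows that $L\not\equiv1$. Since $L$ is analytic and nonconstant, its distribution is continuous. Let $m$ be a median of $L$ and put $s=E_0|L-m|$, so that $|1-m|\le s$.

Because $L$ is convex, Ehrhard's inequality shows that $t\mapsto\Phi^{-1}P_0\{L\le t\}$ is concave. This function vanishes at $m$. By Markov's inequality, its value at $m+4s$ is at least $\Phi^{-1}(3/4)>2/3$. Hence $P_0\{L\le m-ts\}\le\bar\Phi(t/6)$ for $t>0$, and $\|(m-L)^+\|\le6s/\sqrt2$. It follows that
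$$E_0[\zeta(1-L)]\le(1+6/\sqrt2)\,s\|\zeta\|\le6s\|\zeta\|.$$
But $k=6\|\zeta\|\,\mathrm{sign}(L-m)$ belongs to $\mathcal K$ and has $E_0[kL]=6s\|\zeta\|$. This contradicts (6.1). ■

### 6.2 Constructing Tests from Couplings

Let $f_n$ be bounded $\mathbb R^d$-valued functions that have mean zero and identity covariance under $P_0$, and that converge in $L^2(P_0)$. Put
$$Z_n=n^{-1/2}\sum_{i=1}^nf_n(X_i),\qquad Y_S=n^{-1/2}\sum_{i\notin S}f_n(X_i).\tag{6.2}$$

**Lemma 6.2.** *Suppose $b/n\to0$ and $\sqrt n\sup|f_n|/b\to0$. Let $G\sim N(0,I_d)$, and let $\xi\ge0$ be a random vector, possibly dependent on $G$, such that $G+\xi$ has a density $\nu$ and*
$$|\xi|\le\tau_0,\qquad\tau_0^2<\liminf\frac{2b\log M}{n}.$$
*Put $\psi=\min(1,\alpha\nu/\varphi)$. Then there are Bonferroni multi-split tests $\psi_n$, satisfying (3.1) under every $P$ with $E_Pf_n\le0$, such that*
$$E_0[\psi_nk(Z_n)]\to E[\psi(G)k(G)]\qquad\text{for all bounded continuous }k.$$

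**Proof of Lemma 6.2.** First assume that $\xi$ has a bounded conditional density $w(s\mid y)$ given $G=y$, which is Lipschitz in $y$ uniformly in $s$. Choose the splits independently and uniformly, and define
$$g_{S,s}=\prod_{i\in S}\Big(1+\frac{\sqrt n}{b}\,s\cdot f_n(X_i)\Big),\qquad g_m=\int w(s\mid Y_{S_m})\,g_{S_m,s}\,ds.$$
For large $n$, all factors lie in $(0,2)$. Also $E_P[g_m\mid\mathcal F_m]\le1$ whenever $E_Pf_n\le0$.

We randomize as in systematic sampling. Let $a_m=\alpha g_m/M$, let $U$ be an independent uniform variable, and let $U_m$ be the fractional part of $U-a_1-\dots-a_{m-1}$. Given the data and the splits, each $U_m$ is uniform, so $\hat p_m=\min(1,U_m/g_m)$ satisfies (3.1). The events $\{\hat p_m\le\alpha/M\}$ correspond to consecutive arcs of lengths $a_m$ on a circle of length one. The Bonferroni rule therefore rejects with conditional probability $\min(1,\alpha M^{-1}\sum_mg_m)$.

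The function
$$\nu(z)/\varphi(z)=\int w(s\mid z-s)\,e^{s\cdot z-|s|^2/2}\,ds$$
is continuous, and $Z_n$ converges in distribution to $G$. It thus suffices to show that $M^{-1}\sum_mg_m-\nu(Z_n)/\varphi(Z_n)\to0$ in $L^1$ under $P_0$. Fix $s$ with $|s|\le\tau_0$. We make three approximations.

First, under the product measure $g_{S,s}\,dP_0^n$, the vector $Z_n-Y_S$ has mean $s$ and total variance at most $2db/n$. Hence
$$E_0\big[g_{S,s}\,|w(s\mid Y_S)-w(s\mid Z_n-s)|\big]\to0.\tag{6.3}$$

Second, under the same measure, $\log g_{S,s}$ has mean $(|s|^2/2+o(1))n/b$ and variance $O(n/b)$. Choose $\tau_1$ with $\tau_0^2<\tau_1^2<\liminf2b\log M/n$, and put $J=\exp(\tau_1^2n/(2b))$. Then $J/M\to0$, and Chebyshev's inequality gives $E_0[g_{S,s}1\{g_{S,s}>J\}]\to0$. Let $\bar g_s$ be the average of $g_{S,s}$ over all $S$ of size $b$. Since the $g_{S_m,s}$ are i.i.d. given the data,
$$E_0\Big|\frac1M\sum_mg_{S_m,s}-\bar g_s\Big|\le2E_0[g_{S,s}1\{g_{S,s}>J\}]+\sqrt{J/M}\to0.\tag{6.4}$$

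Third, for two splits $S$ and $S'$,
$$E_0[g_{S,s}g_{S',s}]=(1+|s|^2n/b^2)^{|S\cap S'|}.$$
The hypergeometric moment generating function is bounded by the corresponding binomial one (Hoeffding, 1963, Theorem 4), so $E_0\bar g_s^2\le(1+|s|^2/b)^b$. Let $L_s=\prod_{i\le n}(1+s\cdot f_n(X_i)/\sqrt n)$. Then $E_0[\bar g_sL_s]=(1+|s|^2/b)^b$, and therefore
$$E_0(\bar g_s-L_s)^2\le(1+|s|^2/n)^n-(1+|s|^2/b)^b\to0.\tag{6.5}$$
Since $\sup|f_n|=o(\sqrt n)$, a Taylor expansion gives $L_s-e^{s\cdot Z_n-|s|^2/2}\to0$ in probability. Both terms are bounded in $L^2$, so the convergence also holds in $L^1$. Combining this with (6.3)–(6.5), and integrating over $s$ by dominated convergence, proves the lemma in this case.

In general, add to $\xi$ an independent uniform vector on $[0,\kappa]^d$, which gives a bounded conditional density. Then convolve $w(s\mid\cdot)$ with a normal density of small variance, which makes it Lipschitz. These operations change $\nu$ arbitrarily little in $L^1$ and, for small $\kappa$, preserve the assumptions with a slightly larger $\tau_0$. The conclusion is weak convergence of finite measures, which is metrizable, so a diagonal argument finishes the proof. ■

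## 7 Appendix B: Proofs of the Main Results

**Proof of Theorem 3.1.** For (i), condition on the splits, on $I$ and $\sigma$, and on all $X_{\sigma(i)}$ with $i\notin I$. These observations include the selection portion. Integrating the other observations in decreasing order of $i$ and using (3.2) shows that $g$ has conditional mean one. For $u<1$, the conditional probability of $\{\hat p\le u\}$ is the mean of $\min(1,ug)$, which is at most $u$. The last step of the procedure is the quantile rule with $r=M^{-1/2}$.

For (ii), put $\delta=\alpha\epsilon/36$. Fix $K\ge14/\delta$ such that $e^{1-K\delta/28}\le\delta^2$. Write $T_i=X_1+\dots+X_i$.

*Step 1: a nonrandomized target.* There is a Borel set $B$ with
$$|P_\mu\{T_n\in B\}-(1-\epsilon/2)E_\mu\psi^*|\le\delta\qquad\text{for all }\mu.\tag{7.1}$$
Indeed, by sufficiency we may take $\psi^*$ to be a function of $T_n$. Partition $\mathbb R^d$ into equal cubes. In each cube, let $B$ have volume equal to the integral of $(1-\epsilon/2)\psi^*$ over that cube. The error in (7.1) is at most the $L^1$ distance between the density of $T_n$ and its cubewise average. By continuity of translation in $L^1$, this tends to zero with the size of the cubes, uniformly in $\mu$.

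*Step 2: limiting the losses.* Let $v_i(t)=P_0\{t+T_n-T_i\in B\}$. With $j=n-i+1$, set
$$a_i=Kn^{1/4}j^{-3/4},\qquad\eta_i=\frac{14}{K(nj)^{1/4}}.$$
Then
$$\sum_ia_i\le4K\sqrt n,\qquad\sum_i\eta_i^2\le392/K^2,\qquad\eta_i\le\min(a_i,\delta).$$
For $i<n$, the total variation distance between shifted normal distributions shows that $v_i$ is Lipschitz with constant $(2\pi(n-i))^{-1/2}\le j^{-1/2}$.

Fix $1\le i<n$. Let $t$ be $T_{i-1}$ rounded to a fixed countable grid, with error at most $\delta/(2n)$. The rounding ensures that the choices below are measurable. Define
$$D(x)=v_i(t+x)-v_{i-1}(t),\qquad\zeta(x)=(-a_i-D(x))^+.$$
We have $E_0D=0$ and $|D|\le1$. Gaussian concentration gives $P_0\{D<-y\}\le e^{-jy^2/2}$, whence
$$\|\zeta\|^2\le\frac2j\,e^{-ja_i^2/2}\le\frac4{j^2a_i^2}=(\eta_i/7)^2.$$

Put $\lambda=K/28$, so that $\lambda\eta_i\le1/2$, and define
$$\tilde\zeta=e^{-\lambda\eta_i}(1-e^{-\lambda\zeta})/\lambda.$$
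Then $0\le\tilde\zeta\le\zeta$, and
$$E_0(\zeta-\tilde\zeta)\le\lambda\|\zeta\|^2/2+\lambda\eta_i\|\zeta\|\le\lambda\eta_i^2.$$
Let $k$ be given by Lemma 6.1 applied to $\tilde\zeta$. Put $\beta=E_0\zeta-k$, so that $|\beta|\le\eta_i$, and define
$$R_i=\zeta(X_i)-\beta(X_i),\qquad\Delta_i=D(X_i)+R_i=\max(D(X_i),-a_i)-\beta(X_i).$$
For $i=n$, put $R_n=0$ and $\Delta_n=v_n(T_n)-v_{n-1}(T_{n-1})$.

Each $\Delta_i$ has mean zero under $P_0$ given the past, and
$$-2a_i\le\Delta_i,\qquad|\Delta_i|\le1+\delta,\qquad R_i\ge-\delta.$$
Let $N_i=v_0(0)+\sum_{l\le i}\Delta_l$. Each rounding contributes an error of at most $\delta/n$, so
$$N_i\ge v_i(T_i)+\sum_{l\le i}R_l-\delta.\tag{7.2}$$

We next show that the corrections $R_i$ cost little under any alternative. For $i<n$,
$$e^{-\lambda R_i}=e^{\lambda\beta}-e^{\lambda\beta}(1-e^{-\lambda\zeta})\le1+\lambda\beta+\lambda^2\eta_i^2-\lambda\tilde\zeta.$$
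Lemma 6.1 gives $E_\mu(\beta-\tilde\zeta)\le E_0(\zeta-\tilde\zeta)\le\lambda\eta_i^2$. Hence, under $P_\mu$, the mean of $e^{-\lambda R_i}$ given the past is at most $\exp(2\lambda^2\eta_i^2)$. Let
$$\mathcal G=\Big\{\sum_{l\le i}R_l\ge-\delta\text{ for all }i\Big\}.$$
Since $2\lambda^2\sum_i\eta_i^2\le1$, the maximal inequality for nonnegative supermartingales yields
$$P_\mu(\mathcal G^c)\le e^{1-\lambda\delta}\le\delta^2\qquad\text{for all }\mu.\tag{7.3}$$

*Step 3: the bets.* Let $Q_i=\sum_{l\le i}\Delta_l^2$. Let $i^*$ be the first $i\ge0$ at which
$$\sum_{l\le i}R_l<-\delta,\quad\text{or}\quad N_i\ge1-2\delta,\quad\text{or}\quad Q_i\ge1/\delta,$$
with $i^*=n$ if there is no such index. For $i\le i^*$, the bounds of Step 2 give $-3\delta\le N_i\le2$ and $Q_i\le1/\delta+4$. For these $i$, define the wealth
$$W_i=8\delta+N_i+\delta(Q_i-N_i^2),$$
and hold it constant after $i^*$. Then $W_i\ge\delta+\delta Q_i$ for $i\le i^*$. Also $W_0\le(1-\epsilon/4)\alpha$ by (7.1).

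On $\mathcal G\cap\{T_n\in B\}$, (7.2) gives $N_n\ge1-2\delta$, so the second or third stopping condition holds at $i^*$. Either implies $W_{i^*}\ge1$. Thus, with $c=1+\epsilon/4$,
$$W_n/W_0\ge c/\alpha\qquad\text{on }\mathcal G\cap\{T_n\in B\}.\tag{7.4}$$

For $1\le i\le i^*$, we have $W_i-W_{i-1}=(1-2\delta N_{i-1})\Delta_i$, and the first factor lies in $(0,2]$. Therefore (3.2) holds for
$$\rho_i=\frac{W_i-W_{i-1}}{W_{i-1}},\qquad\gamma_i=\min\Big(1,\frac{\delta b}n+\frac{4a_i}\delta\Big).$$
Moreover, since $\rho_i/(1+\rho_i)=(W_i-W_{i-1})/W_i$,
$$\sum_i\Big(\frac{\rho_i}{1+\rho_i}\Big)^2\le H:=\frac{4(1/\delta+4)}{\delta^2}.\tag{7.5}$$

*Step 4: the splits.* Since $S$ is uniform, $\sigma$ is uniform and independent of $I$. (If $|I|>b$, draw an unused uniform $\sigma$.) Fix the permuted data, and suppose they lie in $\mathcal G\cap\{T_n\in B\}$.

Let $\mathbb P$ be the distribution of $I$. Let $\mathbb P^*$ instead include indices independently with probabilities
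$$\gamma_i^*=\frac{\gamma_i+\rho_i}{1+\rho_i}=\gamma_i+(1-\gamma_i)\frac{\rho_i}{1+\rho_i}.$$
Writing $\Lambda=d\mathbb P^*/d\mathbb P$, we have $g=(W_n/W_0)\Lambda$. By (7.5),
$$\mathbb E^*|I|\le\delta b+16K\sqrt n/\delta+\sqrt{nH},$$
$$\mathbb E^*\Lambda=\prod_{i:\gamma_i<1}\Big(1+\frac{(\gamma_i^*-\gamma_i)^2}{\gamma_i(1-\gamma_i)}\Big)\le\exp\Big(\frac{Hn}{\delta b}\Big).$$

Condition (3.3) says that $b\ge\sqrt{Cn}$ and $\log M\ge Cn/b\ge C$. Choose $C$, depending only on $\alpha$ and $\epsilon$, so large that with $r=M^{-1/2}$,
$$\mathbb E^*|I|\le2\delta b,\qquad rc\,\mathbb E^*\Lambda\le\delta,\qquad\frac{100}{\epsilon^2\sqrt M}\le\delta.$$
By (7.4) and Markov's inequality, the probability of $\{\hat p\le r\alpha\}$ is then at least
$$\mathbb E\big[1\{|I|\le b\}\min(1,rc\Lambda)\big]\ge rc\,\mathbb P^*\{|I|\le b,\ rc\Lambda\le1\}\ge rc(1-3\delta).$$

By (7.3), with $P_\mu$-probability at least $1-\delta$, the event $\mathcal G$ holds for at least a fraction $1-\delta$ of the orderings of the data. Consider such a data set with $T_n\in B$. Given the data, the $p$-values are i.i.d., and each is at most $r\alpha$ with probability at least $rc(1-4\delta)\ge r(1+\epsilon/9)$. By Chebyshev's inequality, fewer than $rM=\sqrt M$ of them are this small with probability at most $100/(\epsilon^2\sqrt M)\le\delta$. The power is therefore at least
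$$P_\mu\{T_n\in B\}-2\delta\ge(1-\epsilon/2)E_\mu\psi^*-3\delta\ge E_\mu\psi^*-\epsilon.\qquad■$$

**Proof of Lemma 3.1.** Taking $u=1$ gives $P(A)\le q$. Consider the measure $q^{-1}P(A\cap\{(\hat p_1,\dots,\hat p_M)\in\cdot\})$, and place its missing mass at $(1,\dots,1)$. Under the resulting distribution, every coordinate is a valid $p$-value. Since $F$ is conservative and nonnegative, $q^{-1}E[F(\hat p_1,\dots,\hat p_M)1_A]\le\alpha$. The last assertion follows from (3.1). ■

In the next three proofs, $f_n$ is the score $\ell$, truncated at a slowly increasing level and then standardized, with $\sup|f_n|=o(\sqrt n)$. We use the notation (6.2). Local asymptotic normality (van der Vaart, 1998, Theorem 7.2) says that the log likelihood ratio is $hZ_n-h^2/2+o_{P_0}(1)$. Since $E_0e^{2hZ_n}$ is bounded, the power of any test $\psi_n$ equals
$$E_0[\psi_ne^{hZ_n-h^2/2}]+o(1)=\int he^{hz-h^2/2}E_0[\psi_n1\{Z_n>z\}]\,dz+o(1),\tag{7.6}$$
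and the integrands have a common integrable bound. By the Neyman–Pearson argument, the power of level $\alpha$ tests stays bounded away from $\bar\Phi(z_{1-\alpha}-h)$ if
$$\liminf E_0[(1-\psi_n)1\{Z_n>z_{1-\alpha}\}]>0.\tag{7.7}$$

**Proof of Theorem 4.1.** Define
$$\Gamma_\tau(z)=\min\{\bar\Phi(z),\alpha\bar\Phi(z-\tau)\}.$$
The normal hazard rate is strictly increasing, so $\bar\Phi(z)/\bar\Phi(z-\tau)$ decreases strictly from one to zero. Thus $c_\tau$ is unique, and $-\Gamma_\tau'$ equals $\alpha\varphi(z-\tau)$ below $c_\tau$ and $\varphi(z)$ above it. Integration by parts gives
$$\Pi(h,\tau)=\int he^{hz-h^2/2}\,\Gamma_\tau(z)\,dz.$$
This also shows that $\Pi$ is continuous and increasing in $\tau$, with the stated limits at $0$ and $\infty$.

Truncate so slowly that $\sqrt n\sup|f_n|/b\to0$. For $t>\tau$, Bernstein's inequality gives
$$P_0\{\max_m(Z_n-Y_{S_m})>t\}\le M\exp\Big(-\frac{t^2n}{2b}(1+o(1))\Big)\to0.\tag{7.8}$$
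Apply Lemma 3.1 to $A=\{\min_mY_{S_m}>z-t\}$, with $q=\bar\Phi(z-t)+o(1)$. Together with (7.8) and $\psi_n\le1$, this yields
$$\limsup E_0[\psi_n1\{Z_n>z\}]\le\Gamma_t(z).$$
Using (7.6) and letting $t\downarrow\tau$ proves the upper bound.

For the lower bound, take $0<\tau_0<\tau$ and
$$\xi=\min\{\tau_0,\ \bar\Phi^{-1}(\alpha\bar\Phi(G))-G\}\in[0,\tau_0].$$
Then $\alpha P\{G+\xi>z\}=\Gamma_{\tau_0}(z)$, so $\alpha\nu=-\Gamma_{\tau_0}'$. The ratio $\alpha\varphi(z-\tau_0)/\varphi(z)$ increases in $z$. At $c_{\tau_0}$ it equals the hazard rate at $c_{\tau_0}-\tau_0$ divided by that at $c_{\tau_0}$, which is less than one. Hence $\alpha\nu\le\varphi$. Lemma 6.2 and (7.6) now give tests with limiting power $\Pi(h,\tau_0)$. Let $\tau_0\uparrow\tau$. ■

**Proof of Theorem 4.2.** Assume (4.2), so that $M\to\infty$. Enlarging a split preserves (3.1), so we may replace $b$ by
$$\min\big(b,\ \lceil\max(n^{3/4},n/\sqrt{\log M})\rceil\big).$$
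This size is $o(n)$ and still satisfies (4.2). The preceding lower bound now applies for every $\tau_0$, which proves sufficiency in (i).

If (4.2) fails, pass to a subsequence along which $b\min(b,\log M)/n$ is bounded and $b/n\to\gamma<1$. Fix a bounded $f$ with $E_0f=0$, $E_0f^2=1$ and $E_0[f\ell]>0$. Let $V$ and $V_m$ be the sums in (6.2), with $f$ in place of $f_n$ and $S=S_m$. Put
$$\varepsilon(y)=\limsup P_0\{Z_n>z_{1-\alpha},\ \min_mV_m\le y\}.$$
We claim that
$$\varepsilon(y)=o\big(\Phi(y/\sqrt{1-\gamma})\big)\qquad\text{as }y\to-\infty.\tag{7.9}$$

If $\gamma>0$, then $M$ is bounded. Each pair $(Z_n,V_m)$ has the same bivariate normal limit, with positive correlation. The claim follows from a union bound.

If $\gamma=0$, there is a finite $t$ with $P_0\{\max_m(V-V_m)>t\}\to0$. This follows from boundedness of $f$ when $b^2=O(n)$, and from Hoeffding's inequality when $b\log M=O(n)$. The normal limit of $(Z_n,V)$ has positive correlation, so $\varepsilon(y)\le\Phi(y+t)e^{-\kappa y^2}$ for some $\kappa>0$ and all sufficiently negative $y$. Since $\Phi(y+t)/\Phi(y)=e^{O(|y|)}$, (7.9) follows again.

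Lemma 3.1, applied to $\{\min_mV_m>y\}$, now gives
$$\limsup E_0[\psi_n1\{Z_n>z_{1-\alpha}\}]\le\alpha-\alpha\Phi(y/\sqrt{1-\gamma})+\varepsilon(y).$$
The right side is less than $\alpha$ for some $y$. Thus (7.7) holds along the subsequence, which proves necessity.

For (ii), note that $b/n\to0$. Truncate so slowly that $\sup|f_n|^2\,b\min(b,\log(2M))/n\to0$. Boundedness and Hoeffding's inequality, used as above, show that the probability in (7.8) tends to zero for every $t>0$. Hence $\limsup\pi_n(h)\le\lim_{t\downarrow0}\Pi(h,t)=\alpha$. The rule $F\equiv\alpha$ attains this value. ■

**Proof of Theorem 4.3.** Write $z=z_{1-\alpha}$ and let $A=\{z<Z_n\le z+w\}$. Condition on the splits, the auxiliary randomization and the observations in $S_m$. These determine $\hat p_m$ and $Z_n-Y_{S_m}$. The distribution function of $Y_{S_m}$ converges uniformly to that of $N(0,1-\gamma)$. So Lemma 3.1 applies with
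$$q=\frac{w}{\sqrt{2\pi(1-\gamma)}}+o(1).$$
Letting $n\to\infty$ and then $w\downarrow0$, the conditional probability of rejection given $A$ has limit superior at most
$$\frac{\alpha e^{z^2/2}}{\sqrt{1-\gamma}}\le\frac1{2\sqrt{1-\gamma}}<1.$$
Here we used $\bar\Phi(z)\le e^{-z^2/2}/2$ for $z\ge0$. Fixing a small $w$ gives (7.7). ■

**Proof of Theorem 4.4.** Let $Z=n^{-1/2}\sum_iX_i$ and $Y_m=n^{-1/2}\sum_{i\notin S_m}X_i$. By weak compactness and completeness of the normal family, a sequence of tests has limit $\psi$ exactly when its rejection probabilities given $Z$ converge weak-* to $\psi$.

(i) Fix a lower set $D$ and $t>0$. If $Z\in D$, then either $Y_m\in D+t(1,\dots,1)$, or one of the events
$$B_{m,j}=\Big\{\sum_{i\in S_m}X_{i,j}<-t\sqrt n\Big\},\qquad j=1,\dots,d,$$
occurs. Let $\mu$ have $j$th component $-t\sqrt n/b$ and all other components zero. This $\mu$ belongs to the null hypothesis. On $B_{m,j}$, the likelihood ratio of $P_0$ to $P_\mu$ for the observations in $S_m$ is at most $e^{-t^2n/(2b)}$. Since the two distributions have the same null sets, (3.1) under $P_\mu$ gives
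$$P_0(B_{m,j}\cap\{\hat p_m\le u\}\mid\mathcal F_m)\le ue^{-t^2n/(2b)}.$$
Lemma 3.1 therefore applies to $A=\{Z\in D\}$ with
$$q=P_0\{Y_1\in D+t(1,\dots,1)\}+de^{-t^2n/(2b)}.$$
Let $n\to\infty$ and then $t\downarrow0$. Convergence of the normal distributions in total variation gives (4.3).

(ii) The measure with density $\psi\varphi/\alpha$ has mass at most one. Place its missing mass at an isolated point $\infty$, declared larger than every point of $\mathbb R^d$. By (4.3), the resulting distribution gives no more mass to any lower set than $N(0,I_d)$ does. On a Polish space with a closed partial order, this condition is equivalent to the existence of an ordered coupling (Strassen, 1965; Kamae et al., 1977). So there is a variable $G'$ with this distribution such that $G\le G'$.

Put $\xi=G'-G$ if $G'\ne\infty$ and $|G'-G|\le\tau_0$, and put $\xi=0$ otherwise. Then $G+\xi$ has a density, which converges in $L^1$, as $\tau_0\to\infty$, to a density $\nu\ge\psi\varphi/\alpha$.

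Let $f_n$ truncate each coordinate symmetrically at a slowly increasing level and rescale it to have null variance one. Then $E_\mu f_n\le0$ for all $\mu\le0$. Lemma 6.2 and a diagonal argument show that $\psi'=\min(1,\alpha\nu/\varphi)\ge\psi$ is a limit of Bonferroni multi-split tests. Finally, replace all $p$-values by one with probability $1-\psi(Z)/\psi'(Z)$, where $0/0=0$. This preserves (3.1) and changes the limit to $\psi$.

(iii) Write $L_h(z)=e^{h\cdot z-|h|^2/2}$. Let $L$ be the average of $L_{(2,-1)}$ and $L_{(-1,2)}$. By weak compactness, some $\psi$ maximizes $E[\psi(G)L(G)]$ among level $\alpha$ tests. For a finite measure $\Lambda$ on $\{h\le0\}$, with total mass $|\Lambda|$, put $L_\Lambda=\int L_h\,d\Lambda(h)$. By the minimax theorem, the maximum equals
$$\inf_\Lambda\big\{\alpha|\Lambda|+E(L-L_\Lambda)^+(G)\big\}.$$
The infimum is attained. Indeed, a minimizing sequence has bounded mass, and vague convergence of a subsequence gives pointwise convergence of $L_\Lambda$, because $L_h(z)\to0$ as $|h|\to\infty$. For a minimizer $\Lambda$, equality of the two values implies that $\psi=1$ almost everywhere on $\{L>L_\Lambda\}$, and that $E\psi(G+h)=\alpha$ for $\Lambda$-almost every $h$.

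If $\Lambda$ had no mass outside the origin, $L_\Lambda$ would be constant. Then $E\psi(G+(0,-t))\to1$ as $t\to\infty$, contradicting the level. Hence $E\psi(G+h)=\alpha$ for some nonzero $h\le0$.

Suppose that $\psi$ satisfies (4.3). The sets $\{z:h\cdot z>y\}$ are lower sets, so the continuous integrand in
$$0=E[(\alpha-\psi(G))e^{h\cdot G}]=\int e^yE[(\alpha-\psi(G))1\{h\cdot G>y\}]\,dy\tag{7.10}$$
is nonnegative. It must therefore vanish. Thus $E[\psi(G)\mid h\cdot G]=\alpha$, and $E\psi(G-th)=\alpha$ for every $t$. On the other hand, $L_\Lambda(G-th)$ is nonincreasing in $t$, while
$$L(G-th)\ge\exp\{(1,1)\cdot(G-th)/2-5/2\}\to\infty.$$
This gives $E\psi(G-th)\to1$, a contradiction.

So no maximizer satisfies (4.3). The second equality in (7.10), applied to an arbitrary $h\le0$, shows that every test satisfying (4.3) has level $\alpha$. Each such test therefore has strictly smaller average power than the maximizer. ■
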